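# Over-Relaxed Grouped Coordinate Descent Can Need Exponentially Fewer Iterations than Any Monotone Pixelwise Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Grouped coordinate descent (GCD) updates coupled pixels simultaneously, using De Pierro's separable surrogate and Huber's subiteration. We construct examples that show how much it can gain from over-relaxation. On an explicit $p$-pixel problem with the hyperbola potential, GCD needs $\Omega(p)$ iterations to halve the objective, whatever the groups, weights and number of subiterations. So does every method that changes one pixel at a time without increasing the objective, even if it knows the solution. Multiplying Huber's step by a fixed $\theta\in(3/2,2)$ preserves monotonicity and, with two groups and suitably scaled data, reduces the count to $O(\log p)$. This order is optimal for a bounded number of groups and subiterations. On a sparse example, one iteration with a reflecting M-step achieves what requires $p^2/200$ monotone pixel updates. Finally, with one subiteration and $\theta\le1/2$, every GCD update can be reproduced monotonically one pixel at a time. This threshold is sharp: for each $\theta\in(1/2,1]$, GCD beats all monotone pixelwise methods by an unbounded factor on a specially tuned family of fixed size.

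**Keywords:** Image restoration, coordinate descent, separable surrogates, over-relaxation, lower bounds.

## I. INTRODUCTION

Robust data-fit terms and edge-preserving penalties lead to estimates of an image $x\in\mathbb R^p$ that minimize an objective of the form

$$\Phi(x)=\sum_{i=1}^m\psi_i(r_i),\qquad r=Bx-c, \tag{1}$$

where $B$ stacks the system and penalty matrices. One approach is to update a single pixel at a time [2]. Fessler [1], building on [3], instead updates a group of pixels at once. His algorithm separates the pixels by De Pierro's convexity technique [4] and treats the resulting scalar problems by Huber's iteration [5].

Grouping is usually viewed as a compromise. It permits parallel computation, but the surrogate has more curvature than the objective, so each pixel takes a shorter step. Complexity bounds for parallel coordinate descent reflect this view: the speedup is at most the number of coordinates updated together [6].

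A simple way to lengthen the steps is to multiply them by a relaxation factor $\theta$. Half-quadratic iterations remain convergent for $0<\theta<2$ [7]. For suitably structured quadratic problems, Young's theory [8] shows that over-relaxation can reduce the iteration count to about its square root. Other work compares particular pixel orderings for quadratic problems [9, 10].

In this paper we show that over-relaxation can reduce the iteration count of GCD from order $p$ to order $\log p$. We compare GCD with *all* monotone pixelwise methods, and find that none of them obtains this gain. Thus simultaneous updates of coupled pixels can be essential to fast monotone convergence. We know of no earlier separation of this kind.

The closest earlier work is Narayanan's study of distributed averaging [11]. He showed that updates by convex combinations are slow across a sparse cut, and our lower bounds use his argument. He overcame the obstruction with large updates that can increase the objective. We show that the algorithm of [1] faces the same obstruction, and that over-relaxation overcomes it *without* increasing the objective.

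Section II states the assumptions. Section III gives the main example, and Section IV gives a sparse example that separates the total numbers of pixel updates. Section V finds the largest $\theta$ for which a pixelwise method can always imitate GCD. These results concern constructed problems; we do not claim a speedup for typical images.

## II. ASSUMPTIONS

### *A. The potentials*

As in [1], $B$ has full column rank and each $\psi_i$ is symmetric, convex and differentiable. The weight $\omega_i(t)=\dot\psi_i(t)/t$ is non-increasing for $t\ge0$ and has a finite positive limit at zero. We impose no constraints on $x$. We use two published consequences of these conditions.

P1. $\psi_i(v)\le\psi_i(u)+\dot\psi_i(u)(v-u)+\frac12\omega_i(u)(v-u)^2$ for all $u,v$ [5].

P2. $0\le(\dot\psi_i(v)-\dot\psi_i(u))/(v-u)\le2\omega_i(u)$ for all $u\ne v$ [1, Lemma 1].

Without a subscript, $\psi$ denotes the hyperbola potential

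$$\psi(t)=\sqrt{1+t^2}-1,\qquad \omega(t)=1/\sqrt{1+t^2}.$$

It satisfies the above conditions, is strictly convex, and obeys $|t|-1\le\psi(t)\le|t|$.

### *B. The algorithms*

Given a group $\mathcal S$ of pixels, choose weights $\alpha_{ij}>0$ for the nonzero $b_{ij}$ with $j\in\mathcal S$. They must sum to one along each row that meets $\mathcal S$. The *standard weights* are $\alpha_{ij}=|b_{ij}|/\sum_{l\in\mathcal S}|b_{il}|$. The surrogate for a change $t$ in pixel $j$, and its Huber curvature, are

$$\phi_j(t)=\sum_i\alpha_{ij}\,\psi_i\!\left(r_i+\frac{b_{ij}t}{\alpha_{ij}}\right),\qquad d_j(t)=\sum_i\frac{b_{ij}^2}{\alpha_{ij}}\,\omega_i\!\left(r_i+\frac{b_{ij}t}{\alpha_{ij}}\right),$$

with sums over $b_{ij}\neq0$. Starting from $t=0$, the M-step performs one or more subiterations

$$t:=t-\theta\,\dot\phi_j(t)/d_j(t). \tag{2}$$

All pixels in $\mathcal S$ are then changed simultaneously. The case $\theta=1$ is the algorithm of [1, (21)–(24)].

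By convexity, a change $\Delta$ supported on $\mathcal S$ satisfies

$$\Phi(x+\Delta)-\Phi(x)\le\sum_{j\in\mathcal S}\big(\phi_j(\Delta_j)-\phi_j(0)\big). \tag{3}$$

By P1, a subiteration of length $\tau$ lowers $\phi_j$ by at least $(1/\theta-1/2)d_j\tau^2$. Hence GCD is monotone for $0<\theta\le2$.

A *monotone pixelwise method* is any sequence of images in which consecutive images differ in at most one pixel and $\Phi$ never increases. The order and the new values may depend on anything, including the minimizer. For either type of method, an *iteration* updates each pixel once.

### *C. Tree problems*

A *tree problem* has one row for each vertex of an oriented tree and one pixel for each edge. Every potential is $\psi$. Column $j$ of $B$ has entry $-1$ at the tail of edge $j$ and $+1$ at its head. Increasing $x_j$ by $t$ therefore moves an amount $t$ of residual along that edge.

We start at $x^0=0$ and specify $c$ through the initial residuals. If these sum to zero, then $\min\Phi=0$.

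## III. AN EXPONENTIAL GAIN FROM OVER-RELAXATION

### *A. The example*

Let $n\ge2$, $p=2n+1$ and $M\ge10$, and consider

$$\Phi(x)=\sum_{j=1}^{2n}\psi(x_j-M)+\psi\Big(\sum_{j=1}^nx_j-x_0\Big)+\psi\Big(x_0-\sum_{j=n+1}^{2n}x_j\Big). \tag{4}$$

Up to signs, this describes $2n$ directly measured pixels and two ray sums that share the pixel $x_0$.

It is also a tree problem. Two hubs are joined by the edge $x_0$, and each hub has $n$ leaves. The initial residuals are $M$ at the left leaves, $-M$ at the right leaves, and zero at the hubs.

The *two-group algorithm* updates $\{1,\dots,2n\}$ and then $\{0\}$, using the standard weights and one subiteration.

**Theorem 1.** For problem (4), the following hold.

(a) Every monotone pixelwise method must update $x_0$ at least $n/8$ times to halve $\Phi$.

(b) The same is true of GCD with $0<\theta\le1$, for any adaptively chosen groups, weights and numbers of subiterations.

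(c) For each $\theta\in(3/2,2)$ there is a constant $C$, depending only on $\theta$, such that for $0<\varepsilon\le1/2$ the iterates of the two-group algorithm satisfy

$$\Phi(x^k)\le\max\{\varepsilon\,\Phi(x^0),\,Cn\}\qquad\text{whenever }k\ge C\log(nM)\log(1/\varepsilon).$$

In particular, if $M$ is a sufficiently large constant depending on $\theta$, then $O(\log p)$ iterations halve $\Phi$.

(d) With any groups and weights and any factors $\theta\le2$, GCD needs at least $\log_3(n/12)$ subiterations to halve $\Phi$. Here the parallel subiterations of one group are counted once.

(e) For fixed $\theta\in(1,3/2)$, the two-group algorithm needs $\Omega(p)$ iterations to halve $\Phi$.

### *B. The lower bounds*

*Proof of (a), (b) and (d):* By Lemma 1 below, halving $\Phi$ requires $|x_0|\ge nM/4$.

In cases (a) and (b), Lemma 2 keeps all residuals in $[-M,M]$. Each update then changes $x_0$ by at most $2M$, so at least $n/8$ updates are needed.

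In case (d), a group update that ends after $s$ subiterations in total changes $x_0$ by at most $2\cdot3^sM$, again by Lemma 2. Summing the geometric series gives $|x_0|\le3^{s+1}M$ after $s$ subiterations. Hence $3^s\ge n/12$. □

*Lemma 1:* Consider a tree problem with at most $5n$ vertices. Suppose that the initial residuals are $M\ge10$ at $n$ vertices, $-M$ at $n$ vertices, and zero elsewhere. If edge $j$ separates the positive initial residuals from the negative ones, then $\Phi(x)\le\Phi(0)/2$ implies $|x_j|\ge nM/4$.

Proof: The sum of the residuals on each side of edge $j$ has magnitude at least $nM-|x_j|$. Thus

$$\Phi(x)\ge2(nM-|x_j|)-5n.$$

Since $\Phi(0)\le2nM$, we obtain $|x_j|\ge(nM-5n)/2\ge nM/4$. □

*Lemma 2:* In a tree problem:

(i) A monotone update of one pixel replaces the residuals $u,v$ at the ends of its edge by numbers between $u$ and $v$. It changes the pixel by at most $|u-v|$.

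(ii) Suppose that all $|r_i|\le\beta$ before a group update with at most $s$ subiterations per pixel. Put $\beta'=\beta$ if all factors $\theta$ are at most 1, and $\beta'=3^s\beta$ if they are at most 2. After the update all $|r_i|\le\beta'$, and no pixel has changed by more than $2\beta'$.

Proof: For (i), the function $t\mapsto\psi(u-t)+\psi(v+t)$ is strictly convex and symmetric about $(u-v)/2$. Its value is at most its value at zero only for $t$ between $0$ and $u-v$.

For (ii), let $\alpha,\alpha'\in(0,1]$ be the weights of pixel $j$ at the tail and head of its edge. Then

$$\phi_j(t)=\alpha\psi(U)+\alpha'\psi(V),\qquad U=u-t/\alpha,\quad V=v+t/\alpha'.$$

A subiteration with $\theta=1$ replaces $U$ by

$$U^+=\frac{(1-\lambda)\dot\psi(U)+\lambda\dot\psi(V)}{\omega(U)},\qquad \lambda=\frac{\omega(U)/\alpha}{\omega(U)/\alpha+\omega(V)/\alpha'}.$$

If $|U|,|V|\le\beta$, then $|U^+|\le\dot\psi(\beta)/\omega(\beta)=\beta$. The same holds for $V$. With a general factor, the new value is $U+\theta(U^+-U)$, whose magnitude is at most $\max\{1,2\theta-1\}\beta$.

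By induction, the final $U$ and $V$ have magnitude at most $\beta'$. Each residual affected by the update is the $\alpha_{ij}$-weighted average of such final values. The change in the pixel is $\alpha(u-U)$, which has magnitude at most $2\beta'$. □

### *C. The over-relaxed iteration*

The two-group algorithm preserves the symmetry of (4). Let $a$ be the residual at each left leaf and $h$ the residual at the left hub. The right side has residuals $-a$ and $-h$, so

$$E:=\Phi/2=n\psi(a)+\psi(h).$$

In the first group, the standard weights are $1$ at the leaves and $1/n$ at the hubs. Each pixel changes by

$$t=\theta\,\frac{\dot\psi(a)-\dot\psi(h)}{\omega(a)+n\omega(h)}.$$

Thus $a$ becomes $a-t$, and $h$ becomes $h^+=h+nt$. Writing

$$\rho=\frac{\omega(a)}{n\omega(h)},\qquad\tilde\theta=\frac{\theta}{1+\rho},$$

we have

$$h^+=(1-\tilde\theta)h+\tilde\theta\,\dot\psi(a)\sqrt{1+h^2}. \tag{5}$$

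The second group changes $x_0$ by $\theta h^+$, leaving

$$h^{\rm new}=-(\theta-1)h^+. \tag{6}$$

The scalar Huber iteration is nonexpansive toward its fixed points when $\theta=1$ [1, Sec. V]. Over-relaxation removes that property. When $a$ is large, $h$ is large and negative, and $\rho$ is small, (5) gives $h^+\approx(2\theta-1)|h|$. A full iteration then multiplies $|h|$ by about $(\theta-1)(2\theta-1)$, which exceeds 1 for $\theta>3/2$. The decrease at the $n$ leaves pays for the increase at the hub. The following proof makes this precise.

*Proof of (c):* Choose $\gamma\in(0,1/32]$ so small that $\theta_*=\theta/(1+4\gamma)$ and $\sigma_*=1-2\gamma^2$ satisfy

$$\theta_*>1,\qquad g:=(\theta-1)\big(\theta_*(1+\sigma_*)-1\big)>1.$$

Let $E^+$ be the value of $E$ after the first group of an iteration. Call the iteration *quiet* if

$$E^+\ge n/\gamma\qquad\text{and}\qquad\psi(h^+)<\gamma E^+.$$

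Convexity and (6) give $\psi(h^{\rm new})\le(\theta-1)\psi(h^+)$. Therefore an iteration that is not quiet either ends with $E<n/\gamma$ or multiplies $E$ by at most $1-(2-\theta)\gamma$.

By Lemma 3 below, every run of $O(\log(nM))$ iterations contains one that is not quiet. Since $E$ never increases, the stated bound follows. The last assertion follows from $\Phi(x^0)\ge2n(M-1)$. □

*Lemma 3:* There are at most $2+\log_g(4+4nM)$ consecutive quiet iterations.

Proof: At the end of a quiet iteration we have $n\psi(a)\ge E^+/2$. Hence

$$|a|\ge\frac1{2\gamma},\qquad\psi(h)\le\psi(h^+)\le2\gamma n|a|.$$

It follows that

$$|\dot\psi(a)|\ge1-\frac1{2a^2}\ge\sigma_*,\qquad \rho=\frac{1+\psi(h)}{n\sqrt{1+a^2}}\le4\gamma .$$

In the next iteration, therefore, $\theta_*\le\tilde\theta<2$, and

$$|t|\le\frac{2\theta}{n\omega(h)}=2\theta\rho\sqrt{1+a^2}\le\tfrac12\sqrt{1+a^2}<|a|.$$

So in a run of $K\ge2$ quiet iterations, $a$ has a constant sign from the end of the first iteration onward. By symmetry, take it to be positive.

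In the second iteration, (5) gives

$$h^+\ge\big(1-\tilde\theta(1-\sigma_*)\big)\sqrt{1+h^2}\ge\tfrac12 .$$

By (6), that iteration ends with $h\le-1/4$. Whenever a later iteration starts with $h<0$, (5) gives

$$h^+\ge\big(\tilde\theta(1+\sigma_*)-1\big)|h|,$$

and so $h^{\rm new}\le-g|h|$. The run therefore ends with $|h|\ge g^{K-2}/4$. Monotonicity gives $|h|\le1+E\le1+nM$, which proves the lemma. □

*Proof of (e):* For $\theta>1$, (5) implies $|h^+|\le(2\theta-1)|h|+\theta$ in every state. If $\theta<3/2$, then $(\theta-1)(2\theta-1)<1$. By (6), $|h|$ and $|h^+|$ remain below a constant that depends only on $\theta$. Each iteration thus changes $x_0$ by a bounded amount, and Lemma 1 applies. □

### *D. The role of the potential*

The gain relies on the linear growth of $\psi$. Suppose that $\psi$ is replaced in (4) by $t^2/2$. Then every monotone method keeps all residuals below $\sqrt{2n}\,M$ in magnitude, so a group update of $x_0$ together with the other pixels changes the sum of the left residuals by a possibly large amount only through $x_0$. When $x_0$ is updated alone, it changes by at most $2\sqrt{2n}\,M$. Moreover,

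$$\Phi(x)\ge\frac{(nM-x_0)^2}{n+1},\qquad\Phi(0)=nM^2,$$

so halving $\Phi$ requires $|x_0|\ge nM/8$. The two-group algorithm then needs $\Omega(\sqrt p)$ iterations for every $\theta\le2$.

## IV. A SPARSE EXAMPLE

Theorem 1 counts iterations. A pixelwise method that may revisit $x_0$ as often as it likes can solve (4) with $3n$ updates. Also, two rows of (4) are dense. The next example removes both limitations, using a stronger form of over-relaxation.

A *reflecting M-step* changes pixel $j$ by the nonzero $t$ for which $\phi_j(t)=\phi_j(0)$. It makes no change if zero minimizes $\phi_j$. By (3) it is monotone, and for quadratic potentials it equals (2) with $\theta=2$. Single-site reflections of this type are familiar from Monte Carlo over-relaxation [12].

Take two complete binary trees, each with $n=2^\ell\ge2$ leaves. Join their roots by a path of odd length $L\le n+1$. Give initial residual $M\ge10$ to the left leaves, $-M$ to the right leaves, and zero to all other vertices. This tree problem has $p=4n-4+L$ pixels. Each column of $B$ has two nonzero entries, and each row has at most three.

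**Theorem 2.** For this problem:

(a) One iteration of GCD with the standard weights gives $\Phi\le\Phi(0)/(M-1)$. It uses $\ell+(L+1)/2$ groups, with exact minimization at the middle edge and reflecting M-steps elsewhere.

(b) Every monotone pixelwise method needs at least $nL/8$ pixel updates to halve $\Phi$. So does GCD with subiterations (2) and $\theta\le1$.

For $L=n+1$, the comparison is $p$ pixel updates against at least $p^2/200$. For $L=1$, it is $O(\log p)$ parallel steps against $\Omega(p)$ successive updates of one pixel.

*Proof:* The tree has at most $5n$ vertices, and each path edge separates the positive initial residuals from the negative ones. By Lemmas 1 and 2, each of these $L$ pixels must be updated at least $n/8$ times. This proves (b).

For (a), first process the levels of the binary trees from the leaves upward, with one group per level. The standard weights are $1$ at a child and $1/2$ at its parent. Suppose that the children on the left have residual $u\ge10$. Their parents still have residual zero. The surrogate for moving an amount $t$ from a child to its parent is

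$$f(t)=\psi(u-t)+\tfrac12\psi(2t).$$

We have

$$f(u-1)\le u-1+\Big(\sqrt2-\tfrac32\Big)+\frac1{8(u-1)}<u-1<f(0)$$

and

$$f(u)=\sqrt{u^2+\tfrac14}-\tfrac12>\sqrt{u^2+1}-1=f(0).$$

The reflection therefore has $u-1<t<u$. Each child is left with a residual in $(0,1)$, and each parent receives $2t>2u-2\ge10$. The argument repeats up to the root. The right side is the same with opposite signs.

Next process the path from both ends toward the middle, one symmetric pair of edges at a time. The two edges of a pair share no row, so reflection swaps the residuals at the ends of each. The two opposite root residuals arrive at the middle edge, where exact minimization cancels them.

Only $4n-4$ nonzero residuals remain, each of magnitude below 1. Thus $\Phi<4n(\sqrt2-1)<2n$, whereas $\Phi(0)\ge2n(M-1)$. □

The order $p^2$ is attained by a pixelwise method. It carries each positive residual by $O(p)$ swaps to a negative leaf, and cancels it there.

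## V. DAMPED AND UNRELAXED STEPS

We now return to general objectives (1) and ask when a pixelwise method can imitate GCD. The answer is governed by the constant 2 in P2.

### *A. Damped steps*

**Theorem 3.** Consider a GCD update with any group and weights, one subiteration, and $0<\theta\le1/2$. Its pixel changes can be applied one at a time, in a suitable order, without ever increasing $\Phi$. If all potentials are quadratic, the same holds for $0<\theta\le1$.

*Proof:* Write $d_j=d_j(0)$. The changes are $\Delta_j=-\theta\,\partial_j\Phi(x)/d_j$. For a nonempty $\mathcal R\subseteq\mathcal S$, let $\Delta_{\mathcal R}$ retain only the changes in $\mathcal R$. By P2 and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\Delta_{\mathcal R}'\big(\nabla\Phi(x+\Delta_{\mathcal R})-\nabla\Phi(x)\big)
&\le2\sum_i\omega_i(r_i)\,[B\Delta_{\mathcal R}]_i^2\\
&\le2\sum_{j\in\mathcal R}d_j\Delta_j^2 .
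\end{aligned}$$

Consequently

$$\sum_{j\in\mathcal R}\Delta_j\,\partial_j\Phi(x+\Delta_{\mathcal R})\le\Big(2-\frac1\theta\Big)\sum_{j\in\mathcal R}d_j\Delta_j^2\le0 .$$

Some $j\in\mathcal R$ therefore has $\Delta_j\,\partial_j\Phi(x+\Delta_{\mathcal R})\le0$. Convexity then gives

$$\Phi(x+\Delta_{\mathcal R\setminus\{j\}})\ge\Phi(x+\Delta_{\mathcal R}).$$

Starting with $\mathcal R=\mathcal S$, remove such pixels one by one, and apply the changes in the reverse order. For quadratic potentials, the constant 2 may be replaced by 1. □

### *B. Sharpness of the threshold*

Above $\theta=1/2$ imitation can fail, even if the pixelwise method is allowed any fixed number of extra updates. This includes the unmodified algorithm of [1]. Unlike the preceding examples, the following one is tuned: its minimizer is placed where GCD would arrive in a nearly flat valley.

**Theorem 4.** Let $1/2<\theta\le1$. There is a family of objectives $\Phi_\mu$, $\mu>0$, of the form (1) and of fixed size, with a common starting point and a common unique minimizer. There are also three fixed groups and a constant $\zeta>0$ such that the following hold.

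(a) For every $\varepsilon>0$ there is a $k$ such that, for all sufficiently small $\mu$, the $k$th GCD iterate is within $\varepsilon$ of the minimizer. Here GCD uses the standard weights and one subiteration with factor $\theta$.

(b) For $\mu\le\zeta^{-2}$, every monotone pixelwise method needs at least $1/(4\sqrt\mu)$ updates to come within $\zeta/2$ of the minimizer.

*Proof:* Let $F(x)$ be the tree problem on a star with $q$ leaves. Each leaf has initial residual $a>0$, and the hub has initial residual $h_0<0$. Let $h(x)$ denote the hub residual.

Let $H$ be Huber's function, with $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. Put

$$R=F(0)+1,\qquad \Lambda=7R+2,\qquad G(t)=H(t-a-2)+H(t+\Lambda).$$

The function $G$ is constant and minimal on $[1-\Lambda,a+1]$, and $\dot G>0$ to the right of this interval. With two additional pixels $z_1,z_2$, define

$$\Phi_\mu(x,z)=F(x)+\eta\,G(h(x)-z_1)+\tfrac12(z_1-z_2)^2+\tfrac\mu2(z_2-\zeta)^2 .$$

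Start from zero, and use the groups $x$, $\{z_1\}$, $\{z_2\}$, in that order.

*Choice of constants.* Initially $G$ contributes no gradient, and each of its two Huber weights is at most 1. As $q\to\infty$ and $\eta\to0$, the hub residual after the first group update tends, uniformly in $\Lambda$, to

$$h_0+\theta\Big(\dot\psi(a)\sqrt{1+h_0^2}+|h_0|\Big)\ge\big(\theta(1+\dot\psi(a))-1\big)|h_0| .$$

Since $\theta>1/2$, we can choose $a$ to make the last coefficient positive. We then choose $|h_0|$ and $q$ large and $\eta>0$ small, so that the first update gives $h>a+1$.

*The GCD iterates.* First take $\mu=0$. Monotonicity gives $F(x)+\frac12(z_1-z_2)^2\le F(0)$, so $|h|\le R$ and $|z_1-z_2|\le R$ throughout. The last two groups perform

$$z_1:=z_1+\frac\theta d\big(z_2-z_1+\eta\,\dot G(h-z_1)\big),\qquad z_2:=z_2+\theta(z_1-z_2),$$

where $d\ge1$.

If $z_1>R$, then $\dot G(h-z_1)\le0$, and the first of these updates cannot raise $\max(z_1,z_2)$. If $z_1\le R$, then $z_2\le2R$, and the new $z_1$ is at most $3R$. The second update never raises the maximum. Hence $\max(z_1,z_2)\le3R$ always.

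It follows that $h-z_1\ge-4R$, so $\dot G(h-z_1)\ge0$. Thus $\min(z_1,z_2)$ never decreases. It is positive after the first iteration, because $h>a+1$ there. Define $\zeta\in(0,3R]$ to be its limit.

The iterates are bounded, so the curvatures $d_j$ stay between positive constants. The decrease noted after (3) shows that the steps tend to zero. The gradient therefore tends to zero, and every limit point minimizes $\Phi_0$.

The unique minimizer $x^*$ of $F$ has all residuals equal to a number in $[h_0,a]$. Hence $(x^*,0,0)$ minimizes all three terms of $\Phi_0$ at once, and every minimizer has $x=x^*$ and $z_1=z_2$. The iterates thus converge to $(x^*,\zeta,\zeta)$. This point minimizes $\Phi_0$, and is the unique minimizer of $\Phi_\mu$ for every $\mu>0$. Each iterate depends continuously on $\mu\ge0$, which proves (a).

*Pixelwise methods.* We show by induction that all residuals of the star remain in $[h_0,a]$, and that

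$$(z_1-z_2)^2+\mu(z_2-\zeta)^2\le\mu\zeta^2 . \tag{7}$$

Both statements hold initially. Together they imply $0\le z_2\le2\zeta$ and $|z_1-z_2|\le1$. Hence $-7R-1\le h-z_1\le a+1$, and $G$ is at its minimum.

A monotone update therefore cannot increase the sum of the other terms. If it changes a pixel of the star, Lemma 2(i) preserves the range of the residuals. If it changes $z_1$ or $z_2$, it preserves (7). This completes the induction.

By (7), each update changes $z_2$ by at most $2\sqrt\mu\,\zeta$. Reaching $z_2\ge\zeta/2$ thus takes at least $1/(4\sqrt\mu)$ updates. □
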